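# The Price of Transfer in Sharpe Ratio Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an investor can borrow from source markets without ever lowering her expected Sharpe ratio, and what she must pay if she cannot. For normal returns with unknown mean and covariance, every strategy that departs from the sample tangency portfolio does worse in some market. We then determine the smallest worst-case loss compatible with removing a fixed fraction of the estimation shortfall when the source is informative. With $n$ observations and $d$ assets, this price has order $n^{-(d+1)/2}$ below a critical fraction, where we identify its exact constant, and order $n^{-1}$ above it. The critical fraction is positive if and only if $d\ge4$. For weighted long-only strategies, the exponent is set by the number of assets actually held.

---

Short return histories make it attractive to borrow from related markets. Wang, Zhang, and Zhang (2025), following Cao et al. (2023), do so for Sharpe ratio maximization. They average the target's estimated portfolio with those of source markets, using weights chosen by forward validation. The weight on misleading sources vanishes asymptotically, which they interpret as protection against negative transfer. In their simulations with only misleading sources, however, the strategy that ignores the sources usually wins. This article asks whether any choice of weights could remove that loss, and how small the loss can be made.

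Estimation theory suggests that it can be removed. Under quadratic loss and in sufficiently high dimension, shrinking toward an external estimate never increases risk, however biased that estimate is (Green and Strawderman 1991; Chen, Owen, and Shi 2015; Wang and Lin 2026). Sample portfolios can also be uniformly improved in expected utility (Kan and Zhou 2007) and in variance (Frahm and Memmel 2010).

The Sharpe ratio behaves differently, and we give three results. (i) The sample tangency portfolio is admissible, so negative transfer cannot be ruled out at any sample size. (ii) We find the exact asymptotic price of a given gain below a critical level, and transferring weights that attain it. Above that level, the price has the same order as the whole estimation shortfall. (iii) For the long-only weighted allocations of Wang, Zhang, and Zhang, a moderate gain costs order $n^{-(k+1)/2}$ when the optimal portfolio holds $k\ge4$ assets, and order $n^{-1}$ when it holds two or three.

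With known covariance, the Sharpe ratio is a linear objective on a compact set, and admissibility follows from Basu, Nguyen, and Sun (2021). For unknown covariance we adapt the priors that Kiefer and Schwartz (1965) devised for testing. McCormack and Hoff (2022) observe that shrinkage can fail on positively curved spaces, and our view of shrinkage as a flow is inspired by Brown (1971).

Trading gain at a point against worst-case risk goes back to Hodges and Lehmann (1952) and Bickel (1984). See also Berger (1982) and Armstrong, Kline, and Sun (2025). Chakraborty and Maity (2026) study the cost of adapting to unknown source biases relative to an oracle. These analyses concern the leading order of the risk, at which the price below the critical gain is zero.

Section 1 sets up the problem and the strategy. Section 2 states the results, and Section 3 concludes. The Appendix contains all proofs.

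## 1 Model framework

A market $P=\mathcal N(\mu,\Sigma)$, with $\Sigma$ positive definite, describes the excess returns of $d\ge2$ assets. An allocation $\phi\neq0$ has Sharpe ratio
$$SR_P(\phi)=\frac{\mu^\top\phi}{\sqrt{\phi^\top\Sigma\phi}},$$
and we identify allocations that differ by a positive factor. Short sales are allowed until Theorem 4. The optimal allocation is $\phi^*=\Sigma^{-1}\mu$, with Sharpe ratio $\theta=(\mu^\top\Sigma^{-1}\mu)^{1/2}$. Write $V=\Sigma+\mu\mu^\top$ and $p=d-1$, and let $\sigma_j$ be the area of the unit sphere in $\mathbb R^{j+1}$.

From target returns $r_1,\dots,r_n$, form
$$\widehat\mu=\frac1n\sum_i r_i,\qquad \widehat V=\frac1n\sum_i r_ir_i^\top,\qquad \widehat\Sigma=\widehat V-\widehat\mu\widehat\mu^\top,\qquad \widehat\theta^2=\widehat\mu^\top\widehat\Sigma^{-1}\widehat\mu .$$
The *Non-transfer* strategy is $\widehat\phi_0\propto\widehat\Sigma^{-1}\widehat\mu\propto\widehat V^{-1}\widehat\mu$. A *strategy* $\delta$ is any allocation computed from the target and source data. Define the shortfall, the gain and the worst-case negative transfer by
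$$R_n(P)=\theta-\mathrm E\,SR_P(\widehat\phi_0),\qquad G(\delta,P)=\mathrm E\{SR_P(\delta)-SR_P(\widehat\phi_0)\},\qquad H(\delta)=\sup_P\{-G(\delta,P)\}.$$
The law of the source data is held fixed in the supremum. Appendix C shows that $R_n(P)\sim p(1+\theta^2)/(2n\theta)$.

Let $z$ be an allocation built from the source data, such as an average of several source portfolios. Unless stated otherwise, we condition on those data and treat $z$ as given. The source is *informative* for $P$ if $\phi^*\propto z$.

Fix $0<\theta_1<\theta_2$, and let $\mathcal P_z$ be the set of markets with $\phi^*\propto z$ and $\theta_1\le\theta\le\theta_2$. The **price of transfer** is
$$\Pi_n(\gamma)=\inf\{H(\delta):\ G(\delta,P)\ge\gamma R_n(P)\text{ for all }P\in\mathcal P_z\}.\tag{1}$$

### 1.1 A motivating example

Near $z$, choosing an allocation resembles estimating $t\in\mathbb R^p$ from $X=t+Z$, with $Z\sim\mathcal N(0,I_p)$, when the source suggests $t=0$. Using $X+g(X)$ in place of $X$ lowers the quadratic risk by
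$$b_g(t)=\ell_g(t)-Q_g(t),\qquad \ell_g(t)=-2\mathrm E\,Z^\top g(t+Z),\qquad Q_g(t)=\mathrm E|g(t+Z)|^2 .$$
Call $g$ *safe* if $Q_g<\infty$ and $b_g\ge0$ everywhere. Put $\operatorname{Cost}(g)=\int\ell_g(t)\,dt$ and
$$\gamma_p=\sup_{g\text{ safe}}\frac{b_g(0)}p,\qquad \mathcal C_p(\gamma)=\inf\{\operatorname{Cost}(g):g\text{ safe},\ b_g(0)\ge\gamma p\}.\tag{2}$$

The cost is twice the inward flux of the smoothed field at infinity. In Euclidean space nobody pays it. Allocations, however, form a sphere, on which every field has total divergence zero. Intuitively, whatever flows toward the source must be drawn from other markets.

For a radial field $g(x)=-K(|x|)x$, write $b_K$ and $\operatorname{Cost}(K)$, and put $F_K(T)=T^pK(T)$. Call the profile $K$ *regular* if:

- it is continuous and piecewise $C^1$ on $(0,\infty)$, with $|K|+T|K'|\le C(1+T)^{-p}$;
- $F_K'(T)\ge cT^{-3/2}$ for some $c>0$ and all large $T$;
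- $b_K>0$ everywhere.

Gaussian integration by parts (Stein 1981) then gives
$$b_K(t)=\mathrm E\,S(|t+Z|),\qquad S=2(pK+TK')-T^2K^2,\qquad \operatorname{Cost}(K)=2\sigma_{p-1}F_K(\infty).\tag{3}$$

**Proposition 1.** *We have $\gamma_1=\gamma_2=0$, and $(p-2)/p\le\gamma_p<1$ for $p\ge3$. If $0<\gamma<\gamma_p$, then $0<\mathcal C_p(\gamma)<\infty$, and $\mathcal C_p(\gamma)$ is the infimum of $\operatorname{Cost}(K)$ over regular profiles with $b_K(0)>\gamma p$.*

The first sentence is classical (Stein 1956; James and Stein 1961). The second shows that every subcritical gain is available at finite cost, although the James–Stein field itself has infinite cost. The proof is in Appendix A.

**Example 1.** For $p\ge3$ and $L\ge1$, let
$$K_L(T)=\min\Big\{1,\frac{p-2}{T^2}\Big\}\big(1+\sqrt{T/L}\big)^{4-2p}.$$
With $y=\sqrt{T/L}$, we have $pK_L+TK_L'\ge(p-2)K_L/(1+y)$ and $T^2K_L\le(p-2)/(1+y)$. Hence $S\ge(p-2)K_L/(1+y)$, and
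$$b_{K_L}(t)\ge c\,(1+|t|^2)^{-1}\big(1+\sqrt{|t|/L}\big)^{3-2p}\tag{4}$$
with $c>0$ independent of $L$. For large $T$, $F_{K_L}'/F_{K_L}=(p-2)/\{T(1+y)\}$, so $K_L$ is regular. As $L\to\infty$, it tends to the positive-part James–Stein weight.

### 1.2 Transfer learning strategy by finite-cost weights

The following strategy carries a regular profile over to portfolios. Write $\|\phi\|_V^2=\phi^\top V\phi$.

**Algorithm 1.** Fix a regular profile $K$ and constants $0<\underline\theta<\overline\theta$.

**Step 1. Normalize.** Rescale $\widehat\phi_0$ and $z$ to have unit $\|\cdot\|_{\widehat V}$ norm.

**Step 2. Measure the disagreement.** Set $D=\|\widehat\phi_0-z\|_{\widehat V}$ and $T=\sqrt n\,\widehat\theta D$.

**Step 3. Compute the weight.** Set $w=K(T)\,\zeta(D)\,\mathbf 1\{\underline\theta\le\widehat\theta\le\overline\theta\}$, where
$$\zeta(D)=(1-D^2/4)^{-p/2}\Pr\{\mathrm{Beta}(p/2,p/2)>D^2/4\}.$$

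**Step 4. Invest.** Hold $\delta_K=\{1-w(1-D^2/2)\}\widehat\phi_0+wz$.

The weight on a distant source decays like $T^{-(d-1)}$. The factor $\zeta$ spreads the resulting loss evenly over the sphere.

## 2 Finite-sample and asymptotic properties

Limits are taken as $n\to\infty$ with $d$ fixed.

**Assumption 1.** The target returns are i.i.d. from $P$ and independent of the source data, and $n>d$.

The source distributions are unrestricted. Our impossibility result and lower bounds therefore apply to any model that contains this one.

**Theorem 1.** *Under Assumption 1, fix any law of the source data. If $\delta$ differs from $\widehat\phi_0$ with positive probability, then $G(\delta,P)<0$ for some market $P$.*

No method that uses a source can therefore be free of negative transfer. Nor can any shrinkage of the mean or covariance uniformly improve the expected Sharpe ratio of the sample tangency portfolio. The proof is in Appendix B.

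The unavoidable loss can nevertheless be far smaller than the gain.

**Theorem 2.** *Let Assumption 1 hold, let $d\ge4$, and let $K$ be regular.*

*(i) Uniformly in $z$,*
$$H(\delta_K)\le\{1+o(1)\}\,\frac{\operatorname{Cost}(K)}{2\sigma_p}\,\frac{1+\underline\theta^2}{\underline\theta^{\,d}}\;n^{-(d+1)/2}.$$

*(ii) Consider markets with $\theta$ in a compact subset of $(\underline\theta,\overline\theta)$, and normalize $\|z\|_V=\|\phi^*\|_V=1$. Along any sequence with $\sqrt n\,\theta\|z-\phi^*\|_V\to|t|$, we have $G(\delta_K,P)/R_n(P)\to b_K(t)/p$.*

*(iii) Let $\underline\theta<\theta<\overline\theta$, and let $z$ be the tangency portfolio of $N$ further observations from $P$, with $n/N\to\nu<\infty$. Averaging over the source data,*
$$\lim_{L\to\infty}\lim_{n\to\infty}\frac{G(\delta_{K_L},P)}{R_n(P)}\ge\frac{d-3}{d-1}\cdot\frac1{1+\nu}.$$

Pooling the two samples in (iii) would remove the fraction $1/(1+\nu)$ of the shortfall. The explicit weights of Example 1 keep almost $(d-3)/(d-1)$ of that benefit without trusting the source. The proof is in Appendix C.

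Our main result shows that Algorithm 1 is optimal, including the constant, once $K$ is suitably chosen.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $0<\gamma<\gamma_{d-1}$, then*
$$\lim_{n\to\infty}n^{(d+1)/2}\,\Pi_n(\gamma)=\frac{\mathcal C_{d-1}(\gamma)}{2\sigma_{d-1}}\cdot\frac{1+\theta_1^2}{\theta_1^{\,d}}\in(0,\infty).$$

*(ii) If $\gamma_{d-1}<\gamma<1$, then $\Pi_n(\gamma)\asymp n^{-1}$. For $d=2,3$ this covers every $\gamma\in(0,1)$.*

*(iii) Let strategies $\delta_n$, using arbitrary source data, satisfy $G(\delta_n,P^*)\ge\gamma R_n(P^*)$ for some $\gamma>0$ at a single market $P^*$ with $\theta>0$. Then $\liminf n^{(d+1)/2}H(\delta_n)\ge c\gamma^2$, where $c=c(d,\theta)>0$. If $\gamma>\gamma_{d-1}$, then $\liminf nH(\delta_n)>0$.*

The price thus jumps by a factor of order $n^{(d-1)/2}$ at the critical gain. The proof is in Appendix D.

We now turn to the simplex $\Phi=\{\phi\ge0:\sum_i\phi_i=1\}$. Here $\widehat\phi_0$ maximizes the sample Sharpe ratio over $\Phi$, and $R_n$, $G$ and $H$ refer to this constrained problem. As in Wang, Zhang, and Zhang (2025), strategies are weighted allocations $(1-w)\widehat\phi_0+wz$. We allow $w\in[0,1]$ to be any function of the data.

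**Assumption 2.** The allocation $z\in\Phi$ is optimal over $\Phi$ for $P^*$, has positive Sharpe ratio there, and holds $k\ge2$ assets. Under $P^*$, every other asset has a strictly negative intercept when regressed on the held assets.

Optimality already makes these intercepts nonpositive, so the last condition only excludes ties. Let $\Pi_n^+(\gamma)$ be the infimum of $H(\delta)$ over weighted allocations with $G(\delta,P^*)\ge\gamma R_n(P^*)$.

**Theorem 4.** *Under Assumptions 1 and 2,*
$$\Pi_n^+(\gamma)\asymp\begin{cases}n^{-(k+1)/2},&k\ge4\text{ and }0<\gamma<(k-3)/(k-1),\\ n^{-1},&\gamma_{k-1}<\gamma<1.\end{cases}$$
*The lower bounds also hold for any data-driven convex combination of $\widehat\phi_0$ and finitely many source portfolios, each estimated over $\Phi$ from at least $n$ observations of $P^*$.*

The last sentence includes weights chosen by forward validation. In the five-asset Example 1 of Wang, Zhang, and Zhang, the optimal allocation is $(22,9,68,12,0)/111$ and the excluded asset has intercept $-1.75$. Thus $k=4$, and removing any fixed fraction below one third of the shortfall costs order $n^{-5/2}$. The proof is in Appendix E.

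## 3 Conclusion

Transfer for the Sharpe ratio always carries a price. With two or three assets, the price has the same order as the gain. With four or more, it is smaller by a factor of order $n^{(d-1)/2}$, provided that the gain is subcritical and the weight on a distant source decays at the right speed.

The upper bounds use normal returns and independent sources, and they require $n\theta^2$ to be large. The constant $\mathcal C_p(\gamma)$ is the value of the convex program (2), for which we have no closed form. We leave open the case $\gamma=\gamma_p$, the long-only constant and remaining range of gains, and long-only strategies that are not weighted allocations.

## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line, and $O(n^{-\infty})$ means smaller than every power of $n$. For a unit vector $x$, put $M_x=I-xx^\top$. We also write $\lambda=\theta(1+\theta^2)$ and $\rho=\theta/\sqrt{1+\theta^2}$.

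### A Proof of Proposition 1

*Step 1: radial fields.* For safe $g$, we have $Q_g\le\ell_g\le2\sqrt{pQ_g}$, so both functions are at most $4p$. The map $g\mapsto b_g$ is concave and the cost is linear. By averaging over the orthogonal group, we may take $g$ radial. Then
$$\bar g(t):=\mathrm E\,g(t+Z)=-F(r)\,t/r^p,\qquad r=|t|,\quad F(0)=0.$$
Since $\ell_g=-2\operatorname{div}\bar g$ and $\ell_g\ge Q_g\ge|\bar g|^2$, we obtain $2F'\ge r^{1-p}F^2$ and $\operatorname{Cost}(g)=2\sigma_{p-1}F(\infty)$.

Wherever $F(r)>0$, integrate $(-1/F)'\ge r^{1-p}/2$ from $r$ to infinity. For $p\le2$ this forces $F\equiv0$, so $\gamma_p=0$. For $p\ge3$ it gives
$$0\le r^{2-p}F(r)\le2(p-2).\tag{5}$$

The James–Stein field shows that $\gamma_p\ge(p-2)/p$. If $\gamma_p=1$, a sequence of safe estimators would tend to zero in probability under $t=0$, and hence under every $t$. Fatou's lemma would then give $|t|^2\le p$ for all $t$, which is false.

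If $b_g(0)\ge\gamma p$, then $Q_g(0)\ge\gamma^2p/4$. Therefore $\operatorname{Cost}(g)\ge\int|g|^2\ge(2\pi)^{p/2}\gamma^2p/4$, which proves $\mathcal C_p(\gamma)>0$.

*Step 2: damping.* For $R>1$, put $a^2=1-R^{-2}$ and
$$\chi(x)=e^{-(a^{-2}-1)|x|^2/2},\qquad g_R(x)=a\chi(x)g(x/a),\qquad c_R(t)=a^pe^{-|t|^2/(2R^2)}.$$
Completing the square gives $\mathrm E(\chi f)(t+Z)=c_R(t)\,\mathrm Ef(a^2t+aZ)$ for any integrable $f$. Since $\chi^2\le\chi$, it follows that
$$\ell_{g_R}(t)=c_R(t)\{a^2\ell_g(at)+2R^{-2}(at)^\top\bar g(at)\},\qquad Q_{g_R}(t)\le a^2c_R(t)Q_g(at).$$
With (5), we conclude that $b_{g_R}(0)\ge a^{p+2}b_g(0)$ and $b_{g_R}\ge-e_R$, where
$$e_R(t)=2R^{-2}e^{-|t|^2/(2R^2)}\min\{2(p-2),\,F(\infty)|t|^{2-p}\}.\tag{6}$$

*Step 3: finiteness.* Take a safe $g$ with $b_g(0)>\gamma p$. Let $h$ be the average of $g_R$ over $R=2^lR_0$, $l=1,\dots,m$, and put $L=2^mR_0$. Summing (6) over this geometric sequence gives
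$$b_h(t)\ge-\frac Cm(1+|t|^2)^{-1}e^{-|t|^2/(4L^2)}.$$
Consider the field $(1-\varepsilon)h(x)-\varepsilon K_L(|x|)x$. For small $\varepsilon$ and large $R_0$, its gain at zero exceeds $\gamma p$. By concavity and (4), it is safe when $m$ is large. Its cost is finite because $|\ell_{g_R}|\le Cc_R$. Thus $\mathcal C_p$ is finite on $(0,\gamma_p)$. Being convex, it is continuous there.

*Step 4: regular profiles.* By continuity, we can take a safe radial $g$ with $b_g(0)>\gamma p$ and cost arbitrarily close to $\mathcal C_p(\gamma)$. Define
$$j_R(x)=-F(\infty)\big(1-e^{-|x|^2/(2R^2)}\big)\frac{x}{(1+|x|)^p}.$$
Differentiation gives
$$-2\operatorname{div}j_R(x)\ge2F(\infty)R^{-2}|x|^2(1+|x|)^{-p}e^{-|x|^2/(2R^2)}.$$
In particular $\ell_{j_R}\ge0$. As $R\to\infty$, the following hold uniformly in $t$:

- On $R^{1/2}\le|t|\le R^{3/2}$, we have $\ell_{j_R}\ge\{1-o(1)\}e_R$. To see this, restrict the expectation of the last display to $|Z|\le R^{1/4}$.
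- Outside this range, $e_R=o\{(1+|t|)^{-p-1/2}\}$.
- Everywhere, $Q_{j_R}=o\{(1+|t|)^{-p-1/2}\}$, because $|j_R(x)|\le C\min(1,|x|^2/R^2)(1+|x|)^{1-p}$ and $p\ge3$.

By (4), $b_{K_1}\ge c(1+|t|)^{-p-1/2}$. Consider
$$\tilde g(x)=(1-2\varepsilon)g_R(x)+j_R(x)-\varepsilon K_1(|x|)x.$$
Concavity gives $b_{\tilde g}\ge(1-2\varepsilon)b_{g_R}+\ell_{j_R}-Q_{j_R}/\varepsilon+\varepsilon b_{K_1}$. For small $\varepsilon$ and then large $R$, we get $b_{\tilde g}\ge\varepsilon b_{K_1}/2$ and $b_{\tilde g}(0)>\gamma p$.

Since $Q_g$ is bounded, $g_R$ belongs to $L^2\{(1+|x|)^{2p+2}dx\}$. Replace it by a smooth radial field, compactly supported away from zero, at distance $\varepsilon'$ in that space. This changes $b_{\tilde g}(t)$ by at most $C\varepsilon'(1+|t|)^{-p-1}$. For small $\varepsilon'$, the resulting profile is regular and its gain at zero exceeds $\gamma p$. By (3), its cost is $\operatorname{Cost}(g)+\varepsilon\operatorname{Cost}(K_1)$. ∎

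### B Proof of Theorem 1

Fix $\omega>0$. For $\eta\in\mathbb R^d$, put $q=1+|\eta|^2$ and
$$P_\eta=\mathcal N\big(\omega\eta/q,\ (I+\eta\eta^\top)^{-1}\big),\qquad \pi(\eta)\propto q^{-(n+1)/2}e^{-n\omega^2/(2q)}.\tag{7}$$
The prior is proper because $n+1>d$. Market $P_\eta$ has optimal allocation $\eta$ and maximal Sharpe ratio $\omega|\eta|/\sqrt q<\omega$. As a function of $\eta$, the likelihood is proportional to
$$q^{n/2}e^{n\omega^2/(2q)}\exp\Big\{-\frac12\sum_i(\omega-\eta^\top r_i)^2\Big\}.$$
Put $m=\widehat V^{-1}\widehat\mu$ and $x=m/|m|$, so that $x$ is the Non-transfer allocation. The posterior is the law $\mathcal N(\omega m,(n\widehat V)^{-1})$ reweighted by $q^{-1/2}$. Let $\mathrm E^*$ denote expectation under this normal law.

For unit $\phi$, direct calculation gives the Sharpe ratio and its gradient on the sphere:
$$SR_\eta(\phi)=\frac{\omega\,\eta^\top\phi}{\sqrt q\sqrt{q-(\eta^\top\phi)^2}},\qquad \nabla SR_\eta(\phi)=\omega\sqrt q\,\frac{M_\phi\eta}{(1+|M_\phi\eta|^2)^{3/2}}.\tag{8}$$
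Let $\Psi(\phi)$ be the posterior mean of $SR_\eta(\phi)$. The factor $\sqrt q$ in (8) cancels the reweighting, so
$$\nabla\Psi(\phi)=\frac{\omega}{\mathrm E^*q^{-1/2}}\,\mathrm E\frac{Y}{(1+|Y|^2)^{3/2}},\qquad Y\sim\mathcal N(a,\Gamma),$$
where $a=\omega M_\phi m$ and $\Gamma=M_\phi(n\widehat V)^{-1}M_\phi$.

Substitute $(1+|y|^2)^{-3/2}=2\pi^{-1/2}\int_0^\infty\tau^{1/2}e^{-\tau(1+|y|^2)}d\tau$ and evaluate the normal integral. With $A_\tau=(I+2\tau\Gamma)^{-1}$, this gives
$$\nabla\Psi(\phi)=\mathcal L(\phi)M_\phi x,\qquad \mathcal L(\phi)=\frac{2\omega^2|m|}{\sqrt\pi\,\mathrm E^*q^{-1/2}}\int_0^\infty\sqrt{\tau\det A_\tau}\;e^{-\tau(1+a^\top A_\tau a)}A_\tau\,d\tau.\tag{9}$$
The matrix $\mathcal L(\phi)$ is positive definite.

Along any unit-speed great circle $\phi(s)$ starting at $x$, we have $M_\phi x=-\sin(s)\,\dot\phi$. Hence
$$\frac{d\Psi}{ds}=-\sin(s)\,\dot\phi^\top\mathcal L\dot\phi<0\qquad(0<s<\pi).$$
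So $x$ is the unique maximizer of $\Psi$. The source data do not affect the posterior. Therefore
$$\int G(\delta,P_\eta)\,\pi(d\eta)=-\mathrm E\{\Psi(x)-\Psi(\delta)\}<0,$$
where the expectation is under the prior mixture. The inequality is strict because all markets have the same null sets. ∎

For later use, take $\omega^2=1+\theta^2$. Dominated convergence in (9) shows that
$$\mathcal L(\phi)\to\lambda I\qquad\text{if } n\to\infty,\ \widehat V\to I,\ |m|\to\rho,\ |\phi-x|\to0.\tag{10}$$

### C Proof of Theorem 2

The statistic $\widehat\theta^2$ is distributed as a ratio of independent variables $\chi_d^2(n\theta^2)/\chi^2_{n-d}$. By chi-square tail bounds, uniformly over $\theta\notin[\underline\theta/2,2\overline\theta]$,
$$|G(\delta_K,P)|\le2\theta\Pr(\underline\theta\le\widehat\theta\le\overline\theta)\le Ce^{-cn}.$$
We may therefore assume $\theta\in[\underline\theta/2,2\overline\theta]$. All estimates below are uniform over such markets and over $z$.

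*Step 1: conditioning.* Let $x$, $u$ and $\tilde z$ be the unit vectors along $\widehat V^{1/2}\widehat\phi_0$, $\widehat V^{1/2}\phi^*$ and $\widehat V^{1/2}z$. Then $\widehat\mu=\widehat\rho\,\widehat V^{1/2}x$, where $\widehat\rho=\widehat\theta/(1+\widehat\theta^2)^{1/2}$. The joint density of $(\widehat\mu,\widehat V)$ is proportional to
$$\{(1-\widehat\rho^2)\det\widehat V\}^{(n-d-2)/2}\exp\{n\widehat\mu^\top\Sigma^{-1}\mu-n\operatorname{tr}(\Sigma^{-1}\widehat V)/2\}.$$
Given $(\widehat V,\widehat\theta)$, the vector $x$ therefore has spherical density proportional to $e^{\kappa u^\top x}$, with $\kappa=n\widehat\rho\,\|\Sigma^{-1}\mu\|_{\widehat V}$. Write $\mathrm E_c$ for this conditional expectation. For a Lipschitz tangent field $Y$, the divergence theorem gives
$$\mathrm E_c\,Y(x)^\top u=-\kappa^{-1}\mathrm E_c\operatorname{div}Y.\tag{11}$$
Moreover, as $\kappa\to\infty$, $\sqrt\kappa(x-u)$ converges to a standard normal vector in the tangent space, with uniformly Gaussian tails.

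Put $B=\widehat V^{-1/2}V\widehat V^{-1/2}$ and $\epsilon_n=n^{-1/2}\log n$. By Bernstein's inequality, $\|B-I\|\le\epsilon_n$ and $|\widehat\theta-\theta|\le\epsilon_n$ with probability $1-O(n^{-\infty})$. We work on this event. On it, both $\kappa$ and $\widehat\kappa:=n\widehat\theta^2$ equal $n\theta^2\{1+O(\epsilon_n)\}$.

The true Sharpe ratio of $\widehat V^{-1/2}y$ is
$$f_B(y)=\frac{\rho\cos_B(y,u)}{\sqrt{1-\rho^2\cos_B^2(y,u)}},$$
where $\cos_B$ is the cosine in the inner product defined by $B$. On the unit sphere, $f_B-f_I$ has derivatives of order $O(\epsilon_n)$ and a critical point at $u$. Also $f_I(y)-\lambda u^\top y$ is smooth and equals a constant plus $O(|y-u|^4)$. In particular,
$$\frac{2n\theta^2}{\lambda}R_n(P)\to p.\tag{12}$$
This step is valid for every $d\ge2$.

*Step 2: a formula for the gain.* Suppose $\underline\theta\le\widehat\theta\le\overline\theta$, since otherwise the conditional gain is zero. The strategy corresponds to $y=(x+v)/|x+v|$, where $v=K(T)\zeta(D)M_x\tilde z$ and $D=|x-\tilde z|$.

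Put $s=1-D^2/4$. Then $\zeta$ is proportional to $\int_0^1\{\tau(1-s\tau)\}^{p/2-1}d\tau$. It is thus positive and Lipschitz on $[0,2]$, with $\zeta(0)=1$. Consequently,
$$|v|\le Cn^{-1/2},\qquad |v|+|\nabla v|+n|v|^2\le C(1+T)^{-p}.\tag{13}$$

Let $A$ be the spherical Hessian of $f_B-f_I$ at $u$, so that $\|A\|\le C\epsilon_n$. When $|x-u|\le\epsilon_n$, the gradient of $f_B(y)-\lambda u^\top y$ at $x$ is $-AM_xu+O(\epsilon_n^3)$, and its Hessian between $x$ and $y$ is $O(\epsilon_n)$. Taylor expansion yields
$$f_B(y)-f_B(x)=v^\top(\lambda I-A)M_xu-\tfrac\lambda2|v|^2+O(\epsilon_n|v|^2+\epsilon_n^3|v|).$$
The event $|x-u|>\epsilon_n$ has conditional probability $O(n^{-\infty})$. Apply (11) to $Y=M_x(\lambda I-A)v$ and use (13). We obtain
$$\frac{2n\theta^2}\lambda\mathrm E_c\{f_B(y)-f_B(x)\}=\mathrm E_cI_n,\qquad I_n=-2\operatorname{div}v-\widehat\kappa|v|^2+O\{n^{-2/5}(1+T)^{-p}\}.\tag{14}$$

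*Step 3: the divergence.* For a scalar function $h$,
$$-\operatorname{div}\{h(D)M_x\tilde z\}=p(1-D^2/2)h+sDh'.$$
The product $s^{p/2}\zeta(D)$ is the fraction of the sphere at distance greater than $D$ from $\tilde z$. Differentiating it gives
$$sD\zeta'-pD^2\zeta/4=-(\sigma_{p-1}/\sigma_p)D^p.$$
Since $|M_x\tilde z|^2=sD^2$, it follows that
$$I_n=s\zeta\{2T^{1-p}F_K'-\zeta T^2K^2\}-\frac{2\sigma_{p-1}}{\sigma_p}\widehat\kappa^{-p/2}F_K(T)+O\{n^{-2/5}(1+T)^{-p}\}.\tag{15}$$
Thus $I_n$ is bounded, and $I_n-S(T)\to0$ uniformly for bounded $T$. Together with (3) and (12), this proves (ii).

*Step 4: the worst case.* Choose $T_0$ large. For $T\ge T_0$, regularity and $p\ge3$ imply that the first pair of braces in (15) is at least $cT^{-p-1/2}$, and that $F_K(T)\le F_K(\infty)$. Since $T=O(\sqrt n)$, the error term is $o(T^{-p-1/2})$.

If $D\le1$, then $s\ge3/4$. If $D>1$, then $T^{-p-1/2}=o(n^{-p/2})$. Hence there is a sequence $o_n\to0$ such that
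$$I_n^+:=I_n+\{\operatorname{Cost}(K)/\sigma_p+o_n\}\widehat\kappa^{-p/2}\ \ge\ cT^{-p-1/2}\qquad\text{for }T\ge T_0.$$

We claim that $\mathrm E_cI_n^+\ge0$ for all large $n$. Otherwise take a violating sequence, and put $t_n=\sqrt{\widehat\kappa}\,|u-\tilde z|$. Along a subsequence, either $t_n$ converges to some $|t|$ or $t_n\to\infty$. In the first case, $\mathrm E_cI_n^+\to b_K(t)>0$. In the second, the Gaussian tails give
$$\mathrm E_cI_n^+\ge ct_n^{-p-1/2}-Ce^{-ct_n^2}>0.$$
Both cases are contradictions.

By (14), the conditional loss is therefore at most
$$\{1+o(1)\}\frac{\operatorname{Cost}(K)}{2\sigma_p}\,\frac{1+\theta^2}{\theta^d}\,n^{-(d+1)/2}.$$
The function $(1+\theta^2)/\theta^d$ is decreasing, and $\theta\ge\underline\theta-\epsilon_n$. This proves (i).

*Step 5: an estimated source.* Applied to the source sample, Step 1 shows that $\sqrt n\,\theta\|z-\phi^*\|_V$ converges in law to $\sqrt\nu|Z|$. By (ii) and bounded convergence, $G/R_n\to\mathrm E\,b_{K_L}(\sqrt\nu Z)/p$.

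The positive-part estimator has no larger risk than the James–Stein estimator (Baranchik 1964). Hence $\lim_Lb_{K_L}(t)\ge(p-2)^2\mathrm E|t+Z|^{-2}$. Averaging over $t\sim\mathcal N(0,\nu I_p)$ gives $(p-2)/(1+\nu)$, which proves (iii). ∎

### D Proof of Theorem 3

*Upper bounds.* For (i), use Proposition 1 to choose a regular $K$ with $b_K(0)>\gamma p$ and nearly minimal cost. Take $\underline\theta$ just below $\theta_1$ and $\overline\theta>\theta_2$. Theorem 2(ii) shows that $\delta_K$ is eventually feasible in (1), and Theorem 2(i) gives the required bound.

For (ii), hold $z$ if $T\le\tau$ and $\underline\theta\le\widehat\theta\le\overline\theta$, and hold $\widehat\phi_0$ otherwise. This moves $x$ by $O(n^{-1/2})$, so Step 1 of Appendix C gives $H=O(n^{-1})$. On $\mathcal P_z$, the ratio $G/R_n$ converges uniformly to $\mathrm E[|Z|^2;|Z|\le\tau]/p$. This exceeds $\gamma$ when $\tau$ is large.

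*Lower bounds.* It suffices to consider subsequences of feasible strategies with $H_n:=H(\delta_n)=o(1/n)$. Normalize all allocations to unit Euclidean length. Fix $\theta\in(\theta_1,\theta_2)$ and use the notation of Appendix B with $\omega^2=1+\theta^2$. Then $P_{\theta z}$ has $V=I$, optimal allocation $z$ and maximal Sharpe ratio $\theta$.

*Step 1: an exact identity.* Define
$$\Lambda_n(\eta)=\mathrm E_\eta\{(SR_\eta-\Psi)(\delta_n)-(SR_\eta-\Psi)(x)\}.$$
Since $\Psi$ is a posterior mean, $\int\Lambda_n\,d\pi=0$. Since $x$ maximizes $\Psi$, we have $\Lambda_n(\eta)\ge G(\delta_n,P_\eta)\ge-H_n$. Thus
$$H_n=\int(\Lambda_n+H_n)\,d\pi,\tag{16}$$
and the integrand is nonnegative.

Use coordinates $\eta=\theta z+n^{-1/2}(t_0z+t)$, with $t_0\in\mathbb R$ and $t\in z^\perp\cong\mathbb R^p$. The function $\log q+\omega^2/q$ has a unique, nondegenerate minimum in $|\eta|$ at $\theta$. Laplace's method gives, pointwise in $(t_0,t)$,
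$$\pi(d\eta)=\{1+o(1)\}\,\sigma_p^{-1}(n\theta^2)^{-p/2}\,\psi(t_0)\,dt_0\,dt,\tag{17}$$
where $\psi$ is a centered normal density.

*Step 2: the local limit.* At $\eta=\theta z$, the smooth family $P_\eta$ has score $r(\omega-\theta z^\top r)$. Its information matrix is $I-2\theta^2\omega^{-4}zz^\top$, which is positive definite. The local limit experiment therefore consists of independent $X\sim\mathcal N(t,I_p)$ and $X_0\sim\mathcal N(t_0,\sigma^2)$, for some $\sigma>0$ (van der Vaart 1998, Theorem 7.2). The identity
$$m-\rho z=(n\omega\widehat V)^{-1}\sum_ir_i(\omega-\theta z^\top r_i)$$
shows that $\sqrt n\,\theta M_zx$ equals the normalized score in $z^\perp$, up to $o_p(1)$. Its limit is thus $X$.

Under each local alternative, the shortfall of an allocation $\phi$ is at least $c\,|\phi-\eta/|\eta||^2$. Hence $W_n=\sqrt n\,\theta(\delta_n-x)$ is bounded in $L^2$. Pass to a subsequence along which $W_n$ and the normalized score converge jointly under $P_{\theta z}$.

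By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), they converge under every $(t_0,t)$, with limit law obtained by reweighting with the normal likelihood ratio. The limit $W\in z^\perp$ therefore has a conditional law given $(X_0,X)$ that does not depend on $(t_0,t)$. Fatou's lemma and (12) give
$$\mathrm E_{t_0,t}|X+W-t|^2\le p,\qquad \mathrm E_{t_0,0}|X+W|^2\le(1-\gamma)p.\tag{18}$$
The second inequality holds because $P_\eta\in\mathcal P_z$ when $t=0$ and $n$ is large.

By Jensen's inequality, each field $g_{t_0}(\cdot)=\mathrm E_{t_0}(W\mid X=\cdot)$ is safe, with gain at least $\gamma p$ at zero. This is impossible if $\gamma>\gamma_p$, which proves (ii).

*Step 3: the limit of $\Lambda_n$.* Multiply the random variable defining $\Lambda_n$ by $2n\theta^2/\lambda$. By (8)–(10), it converges in law to
$$|X-t|^2-|X+W-t|^2+|W|^2=-2(X-t)^\top W.$$

To pass to expectations, note that $\widehat V\succeq I/2$ except with exponentially small probability. On that event, (8) and the normal form of the posterior give
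$$\sup_\phi|\nabla\Psi(\phi)-\nabla SR_\eta(\phi)|\le C(|\omega m-\eta|+n^{-1/2}).$$
The scaled variable is thus bounded by $|W_n|$ times a variable with bounded moments of all orders. It is uniformly integrable, and so
$$\frac{2n\theta^2}{\lambda}\Lambda_n(\eta)\to-2\mathrm E_{t_0,t}(X-t)^\top W=\ell_{g_{t_0}}(t).$$
Apply Fatou's lemma to (16) and use (17):
$$\liminf\frac{2\sigma_p\theta^d}{1+\theta^2}\,n^{(d+1)/2}H_n\ \ge\ \int\psi(t_0)\operatorname{Cost}(g_{t_0})\,dt_0\ \ge\ \mathcal C_p(\gamma).\tag{19}$$
Letting $\theta\downarrow\theta_1$ proves (i).

*Step 4: a single market.* A linear change of coordinates puts $P^*$ in the form $P_{\theta z}$. The source data act only as independent randomization. The preceding argument applies, except that the second inequality in (18) is now known only at $t_0=0$. This still rules out $\gamma>\gamma_p$, and it gives $\mathrm E_{0,0}|W|^2\ge\gamma^2p/4$.

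The first inequality in (18) says that $\ell_{g_{t_0}}(t)\ge\mathrm E_{t_0,t}|W|^2$. Integrate the density of $(X_0,X)$ against $\psi(t_0)\,dt_0\,dt$. The result is constant in $X$ and is a wider normal density in $X_0$, so it dominates a constant multiple of the density at $(0,0)$. The middle term of (19) is therefore at least $c\gamma^2$. This proves (iii). ∎

### E Proof of Theorem 4

Let $J$ index the $k$ held assets and $E$ the others. Write $r_E=\alpha+\beta r_J+e$, where $e\sim\mathcal N(0,\Omega)$ is independent of $r_J$. In this appendix $p=k-1$, and $\theta,\widehat\theta,\widehat V,m,D,T$ refer to the submarket $J$.

*Upper bounds.* Run Algorithm 1 in $J$ with $K=K_L$. Multiply its weight by a Lipschitz cutoff that equals one for $D\le D_0$ and zero for $D\ge2D_0$. Set the weight to zero unless both of the following hold:

- every $\widehat V$-unit allocation in $J$ within distance $2D_0$ of $z$ is long-only;
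- the estimated intercepts satisfy $\widehat\alpha\le0$.

When the weight is zero, hold the long-only $\widehat\phi_0$. When it is positive, the tangency portfolio of $J$ satisfies the optimality conditions over $\Phi$, so it equals $\widehat\phi_0$.

Since $\zeta(D)\le1+CD^2$ and $K_L(T)\le(1+\sqrt{T/L})^{-1}$, the weight is at most one for large $n$. After rescaling, the strategy is a weighted allocation.

The first condition depends only on $\widehat V$. Given the returns in $J$, we have $\widehat\alpha\sim\mathcal N(\alpha,(1+\widehat\theta^2)\Omega/n)$ (Gibbons, Ross, and Shanken 1989). The second condition is therefore independent of the vector $x$ of Appendix C, given $(\widehat V,\widehat\theta)$. So the two conditions only multiply the conditional gain by a number in $[0,1]$. The cutoff changes $I_n$ by $O(n^{-p/2})$, and Appendix C gives $H=O(n^{-(k+1)/2})$.

For small $D_0$, both conditions hold under $P^*$ with probability $1-O(n^{-\infty})$. Choose $(\underline\theta,\overline\theta)$ to contain the Sharpe ratio of $z$, and take $L$ large. Theorem 2(ii) then gives any gain fraction below $(k-3)/(k-1)$. The threshold strategy of Appendix D, subject to the same two conditions, gives $H=O(n^{-1})$ for any $\gamma<1$.

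*Lower bounds.* Change coordinates within $J$ so that $r_J$ has law $P_{\theta z/|z|}$ under $P^*$. Give $r_J$ the prior (7), and fix $(\alpha,\beta,\Omega)$ at their values under $P^*$. The posterior of $\eta$ is unchanged. Let $\Psi$ now be the posterior mean Sharpe ratio on all $d$ assets.

Let $\mathcal Z$ be a compact convex neighborhood of $z$ in the relative interior of its face. Estimated source portfolios lie in $\mathcal Z$ with probability $1-O(n^{-\infty})$. It therefore suffices to treat strategies on a segment $[\widehat\phi_0,z']$ with $z'\in\mathcal Z$.

Let $\mathcal E_n$ be the event that $(\widehat V,|m|,\widehat\alpha,\widehat\beta,\widehat\Omega)$ is within $n^{-1/4}$ of $(I,\rho,\alpha,\beta,\Omega)$. Its probability under the prior mixture is $1-O(n^{-\infty})$.

**Claim.** *For large $n$, on $\mathcal E_n$, we have $\Psi(\phi)\le\Psi(\widehat\phi_0)$ for every $\phi$ on every such segment.*

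Given the claim, the integrand in (16), with $\widehat\phi_0$ in place of $x$, is nonnegative up to a term whose integral is $O(n^{-\infty})$. Under each local alternative, $\widehat\phi_0$ is the tangency portfolio of $J$ and $\delta_n$ is supported on $J$, again with probability $1-O(n^{-\infty})$. Steps 2–4 of Appendix D, with $k$ in place of $d$, then give both lower bounds.

*Proof of the claim.* Take a sequence of counterexamples $\phi_n\in[\widehat\phi_n,z_n]$, and put $x_n=m/|m|$. Pass to a subsequence along which $x_n\to x$, $\widehat\phi_n\to\widehat\phi$, $z_n\to z'$ and $\phi_n\to\phi$.

Let $f$ be the Sharpe ratio in the market with $\eta=\theta x$. The sample Sharpe ratio converges to $f$ in $C^1$ near $\Phi$. So does $\Psi$, because the posterior concentrates at $\theta x$ with Gaussian tails. Hence $\widehat\phi$ and $\phi$ both maximize $f$ over $\Phi$.

We first show the following fact. *If a maximizer $\xi$ has $\nabla_Jf(\xi)=0$, then $\xi\propto(x,0)$, it is the unique maximizer, and $\nabla_Ef(\xi)<0$.*

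The gradient is a positive multiple of $h=\mu-a\Sigma\xi$, where $a=\mu^\top\xi/\xi^\top\Sigma\xi$. From $h_J=0$ and $\xi^\top h=0$, we get
$$h_E=\alpha-a\Omega\xi_E,\qquad \xi_E^\top h_E=0.$$
Suppose $a<0$. Then $\xi$ is a critical point with negative value on the plane spanned by $\xi$ and an asset of $J$ not proportional to it. It is therefore the strictly worst direction in that plane, contradicting maximality.

So $a\ge0$, and $\alpha<0$ forces $\xi_E=0$. Then $h_J=0$ gives $\xi_J\propto x$, and $h_E=\alpha<0$. A maximizer with positive Sharpe ratio is unique, by strict convexity of the covariance norm. This proves the fact.

*Case 1: $\nabla_Jf(\widehat\phi)\ne0$.* If $\phi\ne\widehat\phi$, then $\phi$ holds every asset in $J$, so $\nabla_Jf(\phi)=0$. The fact then makes $\phi$ the unique maximizer, a contradiction. Thus $\phi=\widehat\phi$.

At $\widehat\phi$, the derivatives of $f$ along all assets are nonpositive, and one along $J$ is negative. The derivative toward $z'$ is therefore negative. By $C^1$ convergence, $\Psi$ decreases along $[\widehat\phi_n,\phi_n]$ for large $n$, a contradiction.

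*Case 2: $\nabla_Jf(\widehat\phi)=0$.* Then $\phi=\widehat\phi\propto(x,0)$. Since $\nabla_Ef(\widehat\phi)<0$, the allocation $\widehat\phi_n$ is eventually supported on $J$. Normalize allocations to the unit sphere of $\mathbb R^J$, and put $y_n=M_{\widehat\phi_n}x_n$. If $y_n=0$, then $\widehat\phi_n=x_n$ maximizes $\Psi$ on that sphere, a contradiction.

Otherwise, the gradient in $J$ of the sample Sharpe ratio at $\widehat\phi_n$ is a positive multiple of
$$\widehat V\Big(x_n-\frac{\widehat\phi_n^\top\widehat Vx_n}{\widehat\phi_n^\top\widehat V\widehat\phi_n}\,\widehat\phi_n\Big)=y_n+o(|y_n|).$$
This vector has nonpositive inner product with every long-only allocation in $J$. Those allocations include a ball of fixed radius around $z_n$, so $y_n^\top z_n\le-c|y_n|$. The unit tangent $v_n$ from $\widehat\phi_n$ toward $z_n$ consequently satisfies $y_n^\top v_n\le-c|y_n|$.

Consider the arc $\xi(\tau)=\widehat\phi_n\cos\tau+v_n\sin\tau$ from $\widehat\phi_n$ to $\phi_n$, whose length tends to zero. On it,
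$$x_n^\top\dot\xi\le-c(\tau+|y_n|),\qquad |M_\xi x_n|\le|y_n|+2\tau.$$
By (9) and (10),
$$\frac{d\Psi}{d\tau}=\lambda\,x_n^\top\dot\xi+o(\tau+|y_n|)<0.$$
This is again a contradiction, which proves the claim and the theorem. ∎
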